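\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\bG}{\mathbb G}
\newcommand{\bK}{\mathbb K}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Dv}{D_{\mathrm{val}}}
\newcommand{\Dopt}{D_{\mathrm{opt}}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Non-linear multiple stopping:\\ the depth of the reduction to single stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

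\begin{document}
\maketitle

\noindent\textit{Abstract:}
A stopping problem with $d$ exercise rights reduces to $d$ nested layers of single stopping problems. We determine how many layers are needed in the worst case, for bounded rewards on the dates $0,\dots,N$. A layer may contain any number of single stopping problems, whose rewards are arbitrary adapted functionals of the original reward and of the earlier layers. The answer is $\min(d,N)$ for evaluations generated by monotone local one-step operators, and $\min(d,\lceil N/2\rceil)$ for the linear and the entropic evaluations. Under the entropic evaluation the bound is attained by an additive reward. Under the linear expectation, a swing option with $N=3d-2$ can need all $d$ layers. For general rewards and large $N$, a number of layers proportional to $d$ is needed even for approximation: we construct a linear problem with value $1$ in which every strategy based on $\lfloor d/2\rfloor-1$ layers earns at most $\varepsilon$.

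\section{Introduction}

Problems with $d$ exercise rights are usually solved by reduction to single stopping problems. In the \textbf{linear} case this is done in \cite{CT} for swing options and in \cite{KQR} for general rewards. \textbf{Non-linear} problems arise from exponential utility (cf.\ \cite{GH}, \cite{LS}) and from model uncertainty (cf.\ \cite{LSSS}). Grigorova, Quenez and Yuan \cite{GQY} prove a Reduction Theorem for Bermudan strategies and general non-linear evaluations. When iterated, it produces $d$ layers of single stopping problems, the rewards of each layer being built from the values of the previous one. They observe that an additive reward under the linear expectation requires just one single stopping problem, and that this simplification is lost for non-linear evaluations, even translation invariant ones.

We ask whether some other reduction could use fewer layers. We allow a layer to contain \emph{all} single stopping problems whose rewards are adapted to the information produced so far. The least number of layers which yields the value, or an optimal strategy, is called the \textbf{depth} of the problem (Definition \ref{def:depth}). For bounded rewards on the dates $0,\dots,N$, we obtain the following.
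\begin{enumerate}
\item For the linear and the entropic evaluations, the largest possible depth is $\min(d,\lceil N/2\rceil)$ (Theorems \ref{th:upper} and \ref{th:additive}). Thus fewer than $d$ layers always suffice if and only if $N\le 2d-2$. The extremal entropic example has an additive reward, so it belongs to the translation invariant additive case of \cite{GQY}.
\item A swing option under the linear expectation can have depth $d$, with $N=3d-2$ (Theorem \ref{th:swing}).
\item Under the linear expectation, with $\{0,1\}$-valued rewards and no bound on $N$, strategies based on $\lfloor d/2\rfloor-1$ layers cannot guarantee any positive fraction of the value (Theorem \ref{th:approx}).
\item For general evaluations generated by monotone local one-step operators, the largest possible depth is $\min(d,N)$ (Theorems \ref{th:upper} and \ref{th:worst}).
\end{enumerate}

The closest earlier work that we know of counts nested \emph{conditional expectations}. This is the rank of an adapted function in the sense of Hoover and Keisler \cite{HK}, on which our definition is modelled. Bartl, Beiglb\"ock and Pammer \cite{BBP} show that processes which agree in rank one may have different single stopping values. Chen and Goldberg \cite{CG} show that $k$ levels of nested conditional expectations approximate a single stopping value within $1/(k+1)$, for rewards in $[0,1]$ and any horizon. A lower bound on the rank does not answer our question, since one Snell envelope already contains $N$ nested conditional expectations. Conversely, Theorem \ref{th:approx} shows that the estimate of \cite{CG} has no extension to general multiple stopping which is uniform in $d$, even if Snell envelopes replace conditional expectations.

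Section \ref{sec:frame} defines the depth and Section \ref{sec:upper} proves the upper bounds. Section \ref{sec:sym} gives a criterion for information to stay hidden from successive layers, and applies it to additive rewards and to swing options. Section \ref{sec:approx} treats approximation. Section \ref{sec:worst} exhibits an operator of maximal depth.

\section{The framework}\label{sec:frame}

We use the setting of \cite{GQY} with $T=N\geq1$ and the Bermudan grid $\theta_k=k\wedge N$. Thus $(\Omega,\cF,\mathbb P)$ carries a filtration $(\cF_t)_{t=0}^N$, and $\Theta_t$ is the set of stopping times with values in $\{t,\dots,N\}$. The $\sigma$-algebra $\cF_0$ need not be trivial. All $\sigma$-algebras are completed, all relations hold almost surely, and all rewards are bounded.

Let $\rho_t:L^\infty(\cF_{t+1})\to L^\infty(\cF_t)$, $t<N$, be non-decreasing operators. We assume that they are \emph{local}: if $\zeta=\zeta'$ on $A\in\cF_t$, then $\rho_t[\zeta]=\rho_t[\zeta']$ on $A$. For $\zeta\in L^\infty(\cF_\tau)$ we put $\rho_{S,\tau}[\zeta]=Y_S$, where $Y_t=\zeta$ on $\{\tau\le t\}$ and $Y_t=\rho_t[Y_{t+1}]$ on $\{\tau>t\}$. Our examples use the \emph{linear}, \emph{entropic} and \emph{worst-case} evaluations, given respectively by
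\[
\rho_t[\zeta]=\E[\zeta|\cF_t],\qquad
\rho_t[\zeta]=-\log\E[e^{-\zeta}|\cF_t],\qquad
\rho_t[\zeta]=\essinf[\zeta|\cF_t].
\]
All the examples live on finite probability spaces, where these evaluations have the properties (i)--(ix) of \cite{GQY}.

A reward is a family of bounded $\cF_{t_1\vee\dots\vee t_d}$-measurable variables $\psi(t_1,\dots,t_d)$, extended to stopping times by substitution. The value of the $d$-stopping problem is
\[
V(t)=\esssup_{(\tau_1,\dots,\tau_d)\in\Theta_t^d}\rho_{t,\tau_1\vee\dots\vee\tau_d}[\psi(\tau_1,\dots,\tau_d)].
\]
For a bounded adapted process $\xi$, the value $U^\xi$ of the single stopping problem is its Snell envelope (cf.\ \cite{GQY1}, or Lemma \ref{lem:dp} below):
\begin{equation}\label{eq:snell}
U^\xi_N=\xi_N,\qquad U^\xi_t=\xi_t\vee\rho_t[U^\xi_{t+1}].
\end{equation}

\begin{definition}\label{def:depth}
For a subfiltration $\bG=(\cG_t)$ of $(\cF_t)$, define $\bG^+$ by
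\[
\cG^+_t=\cG_t\vee\sigma\big(U^\xi_s:\ s\le t,\ \xi\text{ bounded and $\bG$-adapted}\big).
\]
Let $\cG^0_t=\sigma(\psi(t_1,\dots,t_d):t_1,\dots,t_d\le t)$ and $\bG^{r+1}=(\bG^r)^+$.

The \emph{value depth} $\Dv$ is the least $r$ such that $V$ is $\bG^r$-adapted. The \emph{strategy depth} $\Dopt$ is the least $r$ such that some $d$-tuple of $\bG^r$-stopping times is optimal for $V(0)$.
\end{definition}

The auxiliary problems are always solved in the full filtration $(\cF_t)$; only their rewards are restricted. Some restriction is necessary, since otherwise $V$ itself could be used as a reward. Note that $\bG\subset\bK$ implies $\bG^+\subset\bK^+$.

\begin{remark}[Formulas]\label{rem:formula}
Call \emph{formula} a finite list of instructions, each of which forms a bounded process in one of two ways. It either takes the Snell envelope of a process already formed, or applies at each date $t$ a Borel function to the rewards with dates at most $t$ and to the values up to $t$ of the processes already formed. If Snell envelopes are nested at most $r$ times, the output is $\bG^r$-adapted. A lower bound on the depth therefore applies to formulas of any size.

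For our three evaluations, the conditional evaluation of a terminal variable is the Snell envelope of a reward which is a low constant before $N$. So this operation is allowed, and counts as a layer. The depth measures nesting and is not a bound on running time.
\end{remark}

\begin{remark}\label{rem:entropic}
The map $\Phi(y)=-e^{-y}$ turns the entropic problem with reward $\psi$ into the linear problem with reward $\Phi(\psi)$. Every bounded $\bG$-adapted process is, up to an additive constant, of the form $\Phi(\xi)$ with $\xi$ bounded and $\bG$-adapted. Hence $\bG\mapsto\bG^+$ is the same map for both evaluations, and the two problems have the same depths.
\end{remark}

\section{Reduction approach: upper bounds}\label{sec:upper}

A \emph{record at date $t$} is a vector $h\in\{0,\dots,t,\infty\}^d$, whose infinite entries stand for unused rights. If $J$ is a set of unused rights, $h^{J,t}$ is obtained by setting the entries in $J$ equal to $t$. Define by backward induction
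\[
W_t(h)=\max_{J\subset\{i:h_i=\infty\}}C_t(h^{J,t}),\qquad
C_t(h)=\begin{cases}
\psi(h)&\text{if no right is unused},\\
\rho_t[W_{t+1}(h)]&\text{otherwise, if }t<N,\\
-\infty&\text{otherwise, if }t=N.
\end{cases}
\]
The following standard fact is proved in the Appendix.

\begin{lemma}\label{lem:dp}
We have $V(t)=W_t(\infty,\dots,\infty)$. It is optimal to exercise at each date the first maximising set $J$, in a fixed order of the subsets of $\{1,\dots,d\}$.
\end{lemma}

\begin{theorem}[Upper bounds]\label{th:upper}
Both $\Dv$ and $\Dopt$ are at most $\min(d,N)$. For the linear and the entropic evaluations, both are at most $\min(d,\lceil N/2\rceil)$.
\end{theorem}

Step 1 below is the reduction of \cite{KQR} and \cite{GQY}. Step 3 uses a version of the information process of \cite{BBP}. It also uses the familiar fact that call prices on all linear combinations determine a joint law (cf.\ \cite{KM}).

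\begin{proof}
By Lemma \ref{lem:dp}, both depths are at most $r$ as soon as every $C_t(h)$ is $\cG^r_t$-measurable.

\textbf{Step 1: the bound $d$.} We show by induction on $k$ that $C_t(h)$ and $W_t(h)$ are $\cG^k_t$-measurable when $h$ has $k$ unused rights. This is clear for $k=0$. Let $k\ge1$, and let $h$ be a record at date $s$. Put
\[
\xi_t=\max_{i:h_i=\infty}W_t(h^{\{i\},t})\quad(t\ge s),\qquad \xi_t=0\quad(t<s).
\]
Then $\xi$ is $\bG^{k-1}$-adapted, and $W_t(h)=U^\xi_t$ for $t\ge s$ by \eqref{eq:snell}. For $s\le t<N$, replacing $\xi_t$ by a sufficiently low constant makes the Snell envelope at $t$ equal to $C_t(h)$. This proves the claim.

\textbf{Step 2: the bound $N$.} We show by backward induction that every $C_t(h)$, and hence every $W_t(h)$, is $\cG^{N-t}_t$-measurable. This is clear if $t=N$ or if no right is unused. Otherwise put $\xi_s=W_s(h)$ for $s>t$, and let $\xi_s$ be a sufficiently low constant for $s\le t$. This process is $\bG^{N-t-1}$-adapted. Since $W_s(h)\ge\rho_s[W_{s+1}(h)]$, we have $U^\xi_s=W_s(h)$ for $s>t$. Hence $U^\xi_t=C_t(h)$.

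\textbf{Step 3: the bound $\lceil N/2\rceil$.} By Remark \ref{rem:entropic}, it is enough to treat the linear case. Set
\[
\cH_N=\cG^0_N,\qquad \cH_t=\cG^0_t\vee\sigma\big(\E[\zeta|\cF_t]:\zeta\in L^\infty(\cH_{t+1})\big).
\]
By backward induction, every $C_t(h)$ is $\cH_t$-measurable. It suffices to prove that one layer gains two dates:
\begin{equation}\label{eq:two}
\cH_t\subset\cG^r_t\quad\Longrightarrow\quad \cH_{t-1}\subset\cG^{r+1}_{t-1}\ \text{ and }\ \cH_{t-2}\subset\cG^{r+1}_{t-2},
\end{equation}
where assertions about negative dates are omitted.

Take $\zeta\in L^\infty(\cH_t)$, $A\in\cG^0_{t-1}$ and $c\in\R$, and put $Y=\E[\zeta|\cF_{t-1}]$. The reward $\xi_s=\one_A(\zeta-c)\one_{\{s\ge t\}}$ is $\bG^r$-adapted, and
\[
U^\xi_{t-1}=\one_A(Y-c)^+,\qquad U^\xi_{t-2}=\E[\one_A(Y-c)^+|\cF_{t-2}].
\]
Taking $A=\Omega$ and $c$ low gives the first inclusion. On a compact interval, $e^y$ is a uniform limit of linear combinations of the functions $(y-c)^+$. Therefore $\E[\one_Ae^Y|\cF_{t-2}]$ is $\cG^{r+1}_{t-2}$-measurable. As $A$ and $\zeta$ vary, the variables $\one_Ae^Y$ form a multiplicative class which contains $1$ and generates $\cH_{t-1}$. The monotone class theorem gives the second inclusion in \eqref{eq:two}.
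\end{proof}

\section{Lower bounds in the symmetric case}\label{sec:sym}

\subsection{Hidden Markov chains}

Let $m\ge1$ and $n=2m-1$. Consider finite sets $E_0,\dots,E_n$, stochastic matrices $P_j$ from $E_j$ to $E_{j+1}$, and numbers $\lambda_j\in(0,1]$. We define a Markov chain $Z_0,\dots,Z_n$ with $Z_0$ uniform on $E_0$. From $z\in E_j$ it moves according to $P_j(z,\cdot)$ with probability $\lambda_j$. Otherwise it is \emph{killed}, that is, sent to an absorbing state $\dagger$. Unless stated otherwise, $\lambda_j=1$.

Split the dates $0,\dots,N$ into consecutive non-empty intervals $I_0,\dots,I_n$, called \emph{stages}. For $t\in I_j$ and $0\le r\le m-1$, put
\[
\cF_t=\sigma(Z_0,\dots,Z_j),\qquad
\cK^r_t=\sigma(\{Z_i=\dagger\}:i\le j)\vee\sigma(Z_i:n-2r\le i\le j).
\]
Thus $\bK^0$ observes only the killing and the last state, and each increase of $r$ uncovers two more states.

\begin{assumption}\label{ass}
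For every odd $a$ with $3\le a\le n$, every $f:E_a\to\R$ and all $c,c'\in\R$, the function
\[
P_{a-3}\big(c\vee P_{a-2}(c'\vee P_{a-1}f)\big)
\]
is constant on $E_{a-3}$.
\end{assumption}

\begin{lemma}\label{lem:hidden}
Let the evaluation be linear or entropic. If Assumption \ref{ass} holds and $\bG^0\subset\bK^0$, then $\cG^{m-1}_t$ is trivial for all $t\in I_0$.
\end{lemma}

\begin{proof}
By Remark \ref{rem:entropic} we may take the evaluation linear. Since $\cK^{m-1}_t$ is trivial for $t\in I_0$, it is enough to show that $(\bK^r)^+\subset\bK^{r+1}$ for $r\le m-2$. Put $a=n-2r\ge3$, let $\xi$ be $\bK^r$-adapted, and write $U=U^\xi$.

By \eqref{eq:snell} and the Markov property, $U_t$ is $\cK^{r+1}_t$-measurable from stage $a-2$ on, and $\cK^r_t$-measurable from stage $a$ on. In particular, at the first date of $I_a$ it equals $f(Z_a)$ on $\{Z_a\ne\dagger\}$, for some $f$.

For each $i\le a$, the path of $\xi$ is deterministic on the event that $\dagger$ is first reached at stage $i$. On this event $U$ is deterministic from stage $i$ on. Moreover, if $t\in I_j$ with $j<a$, then $\xi_t$ is constant on $\{Z_j\ne\dagger\}$. Backward induction now gives $U_t=u_t(Z_j)$ on $\{Z_j\ne\dagger\}$, with
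\begin{equation}\label{eq:u}
u_t=c_t\vee(b_j+\lambda_jP_ju_s),\qquad s=\min I_{j+1}.
\end{equation}
Here $b_j$ and $c_t$ are constants, and $u_s=f$ when $j=a-1$.

Stochastic matrices commute with increasing affine maps. Such maps can also be taken outside a maximum with a constant, by changing that constant. Hence, for $j=a-3$, the function $P_ju_s$ in \eqref{eq:u} is an affine image of a function of the form in Assumption \ref{ass}. It follows that $u_t$ is constant at stage $a-3$, and then at all earlier stages. At these stages $U_t$ depends only on the killing history, so it is $\cK^{r+1}_t$-measurable.
\end{proof}

In the next two examples, Assumption \ref{ass} follows from the classical device of hiding information in the parity of several bits. A single stopping problem always misses one of the bits, whereas a problem with one more right depends on all of them.

\subsection{The additive reward}

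\begin{theorem}[Entropic evaluation]\label{th:additive}
Let $d,N\ge1$. There are a finite filtered probability space and an adapted process $\eta$ with values in $[0,1]$ such that, for the entropic evaluation and the reward $\psi(t_1,\dots,t_d)=\eta_{t_1}+\dots+\eta_{t_d}$,
\[
\Dv=\Dopt=\min(d,\lceil N/2\rceil).
\]
The same holds for the linear evaluation and the reward $-e^{-\psi}$.
\end{theorem}

\begin{proof}
Put $m=\min(d,\lceil N/2\rceil)$. By Theorem \ref{th:upper} and Remark \ref{rem:entropic}, only the lower bound in the entropic case needs proof. We shall make $\cG^{m-1}_0$ trivial, while neither $V(0)$ nor the optimal decision at date $0$ is deterministic.

If $m=1$, take an $\cF_0$-measurable fair bit $Z$, and let $\eta_0=1/2$ and $\eta_t=Z$ for $t\ge1$. From now on $m\ge2$.

\textbf{Step 1: the chain.} Let $I_j=\{j\}$ for $j<n=2m-1$, and $I_n=\{n,\dots,N\}$. Take $E_0=\{-1,1\}$, and $E_j=\{0,1\}^3$ for odd $j$. For even $j\ge2$, take $E_j=\{0,\pm\delta_j,\pm2\delta_j\}$ and $\lambda_j=1/2$; the numbers $\delta_j\in(0,1/2]$ will be chosen in Step 3. Write $\chi(z)=(-1)^{z_1+z_2+z_3}$. For even $j$, set
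\[
P_j(p,z)=\frac{1+p\chi(z)}8 .
\]
For odd $j<n$, writing $\delta=\delta_{j+1}$, set
\begin{equation}\label{eq:three}
P_jg(z)=\frac13\Big[g\big(-(1+z_1)\delta\big)+\frac{g(-z_2\delta)+g(z_2\delta)}2+g\big((1+z_3)\delta\big)\Big].
\end{equation}

We check Assumption \ref{ass}. The function $g=c'\vee P_{a-1}f$ is the maximum of a constant and an affine function of $p$. If it is affine on $[-\delta,\delta]$, then \eqref{eq:three} does not depend on $z_2$. Otherwise $g$ is constant on $[-2\delta,-\delta]$ or on $[\delta,2\delta]$, and \eqref{eq:three} does not depend on $z_1$ or on $z_3$, respectively. In every case $c\vee P_{a-2}g$ depends on at most two bits, and so is orthogonal to $\chi$. Its image under $P_{a-3}$ is therefore constant.

\textbf{Step 2: the recursion.} The process $X=e^{-\eta}$ will take values in $[1/2,1]$. While the chain is alive, $X$ equals a constant $x_j$ at stage $j<n$. At stage $n$ it equals $1$ if $\chi(Z_n)=1$, and $1/2$ if $\chi(Z_n)=-1$. If the chain is killed on leaving stage $j$, then $X$ equals a constant $y_j$ at all later dates. Whatever these constants are, Lemma \ref{lem:hidden} shows that $\cG_0^{m-1}$ is trivial.

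The problem is to minimise $\E[X_{\tau_1}\cdots X_{\tau_d}|\cF_0]$. At a living state of stage $j$, let $w_j(k)$ be the minimal cost with $k$ rights. For $j<n$, let $c_j(k)$ be the minimal cost when no right is exercised at date $j$. Then $c_j(k)$ is the conditional expectation of the next minimal cost, and
\[
w_j(k)=\min_{0\le i\le k}x_j^{k-i}c_j(i).
\]
Call a positive sequence $c$ \emph{regular} if $c(0)=1$ and the ratios $c(k)/c(k-1)$ are non-decreasing and lie in $[1/2,1]$. The sequences $(y^k)$ with $y\in[1/2,1]$ are regular. Convex combinations of regular sequences are regular, by the Cauchy--Schwarz inequality. If $c_j$ is regular, with ratios $R_j(k)$, then
\begin{equation}\label{eq:product}
w_j(k)=\prod_{i=1}^k\big(R_j(i)\wedge x_j\big),
\end{equation}
which is again regular. Thus all our cost sequences are regular. We write the state as a second argument.

\textbf{Step 3: the choice of the parameters.} For even $j$ and $p\in[-1,1]$, define $\alpha_k$ and $\beta_k$, which depend on $j$, by
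\[
\sum_z\frac{1+p\chi(z)}8\,w_{j+1}(k,z)=\alpha_k+\beta_kp .
\]
We choose the parameters backwards so that $\beta_r\ne0$ for $r=d-j/2$. For $j=n-1$ we have $r=d-m+1\ge1$ and $\beta_r=(1-2^{-r})/2\neq0$.

Suppose that $\beta_r\ne0$ at an even $j\ge2$. With $y=y_j$, we have
\[
c_j(k,p)=\tfrac12(y^k+\alpha_k+\beta_kp).
\]
We use this formula for all $p\in[-1,1]$. Choose $y\in[1/2,1]$ such that
\begin{equation}\label{eq:generic}
(y^{r+1}+\alpha_{r+1})\beta_r\ne(y^r+\alpha_r)\beta_{r+1},\qquad R_j(r,0)<R_j(r+1,0).
\end{equation}
The first condition excludes finitely many $y$, since $\beta_r\ne0$. The second excludes at most one, because $\alpha_r^2\le\alpha_{r-1}\alpha_{r+1}$ and
\[
4\big[c_j(r+1,0)c_j(r-1,0)-c_j(r,0)^2\big]\ge y^{r-1}(\alpha_{r-1}y^2-2\alpha_ry+\alpha_{r+1}).
\]

Set $x_j=R_j(r+1,0)$. By \eqref{eq:generic}, $x_jc_j(r,p)-c_j(r+1,p)=\kappa p$ with $\kappa\ne0$. If $\delta=\delta_j$ is small, then $R_j(r,p)<x_j$ for $|p|\le2\delta$. For these $p$, formula \eqref{eq:product} gives
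\[
w_j(k,p)=c_j(k,p)\quad(k\le r),\qquad w_j(r+1,p)=x_jc_j(r,p)-(\kappa p)^+ .
\]
We now apply \eqref{eq:three}. For $k\le r$ we get $c_{j-1}(k,z)=c_j\big(k,\delta(z_3-z_1)/3\big)$, which is affine in $z$. If $\kappa>0$, we also get
\begin{equation}\label{eq:ratio}
R_{j-1}(r+1,z)=x_j-\frac{|\kappa|\delta}3\cdot\frac{1+z_3+z_2/2}{c_j\big(r,\delta(z_3-z_1)/3\big)} .
\end{equation}
If $\kappa<0$, the same formula holds with $z_1$ in place of $z_3$ in the numerator.

As $\delta\to0$, all eight denominators in \eqref{eq:ratio} tend to $c_j(r,0)>0$. For small $\delta$, the minimum of \eqref{eq:ratio} can therefore be attained only at the two points with the largest numerator. These two points have different denominators, because $\beta_r\ne0$. So there is a unique minimiser $z^*$. By \eqref{eq:generic}, for small $\delta$ we also have
\[
\max_zR_{j-1}(r,z)<\min_zR_{j-1}(r+1,z).
\]
Fix such a $\delta$, and take $x_{j-1}$ strictly between the two smallest values of \eqref{eq:ratio}. By \eqref{eq:product}, there is $\gamma>0$ such that
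\[
w_{j-1}(k,z)=c_{j-1}(k,z)\quad(k\le r),\qquad
w_{j-1}(r+1,z)=x_{j-1}c_{j-1}(r,z)-\gamma\one_{\{z=z^*\}} .
\]
Affine functions of $z$ are orthogonal to $\chi$. Hence, at stage $j-2$, we have $\beta_k=0$ for $k\le r$ and $\beta_{r+1}=-\gamma\chi(z^*)/8\ne0$. This completes the induction.

\textbf{Step 4: date $0$.} By the last step of the induction, $c_0(k,p)$ does not depend on $p$ for $k<d$, while $c_0(d,1)\ne c_0(d,-1)$. Take $x_0$ strictly between $R_0(d,1)$ and $R_0(d,-1)$. By \eqref{eq:product}, $V(0)=-\log w_0(d,Z_0)$ takes two different values.

In the state where $R_0(d,p)<x_0$, any exercise at date $0$ is strictly suboptimal. In the other state, keeping all the rights is strictly suboptimal. Thus $\mathbb P(\tau_1\wedge\dots\wedge\tau_d=0)=1/2$ for every optimal strategy. Since $\cG_0^{m-1}$ is trivial, both depths are at least $m$.
\end{proof}

\begin{remark}
Under the linear expectation, the additive reward has value $dU^\eta$ (cf.\ \cite{KQR}) and depth at most one. Passing to the entropic evaluation, which is concave, strictly monotone and translation invariant, raises the worst-case depth to $d$ when $N\ge2d-1$. The $d$ nested problems obtained for additive rewards in \cite[Section 4.1.1]{GQY} are therefore all needed.
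\end{remark}

\subsection{Swing options}

If at most one right per date is paid, the reward is
\begin{equation}\label{eq:swing}
\psi(t_1,\dots,t_d)=\sum_{t\in\{t_1,\dots,t_d\}}\eta_t,\qquad\eta\ge0,
\end{equation}
where a repeated date is counted once. This is a swing option with a refracting time of one period.

\begin{theorem}[Swing options]\label{th:swing}
Let $d\ge1$ and $N=3d-2$. There are a finite filtered probability space and an adapted process $\eta$ with values in $[0,1]$, deterministic before $N$, such that $\Dv=\Dopt=d$ for the reward \eqref{eq:swing} and the linear evaluation. Moreover, $\cG_0^{d-1}$ is trivial, and $V(0)$ takes two equally likely values at distance $2^{4-5d}$.
\end{theorem}

\begin{proof}
\textbf{Step 1: the chain.} Take $m=d$ and no killing. Each even stage $j\ge2$ has two dates, and each other stage has one. Let $E_0=\{-1,1\}$, let $E_j=\{0,\pm\frac12,\pm1\}$ for even $j\ge2$, and let $E_j=\{0,1\}^2$ for odd $j$. With $\chi(z)=(-1)^{z_1+z_2}$, set
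\begin{align*}
P_j(p,z)&=\frac{1+p\chi(z)}4&&(j\text{ even}),\\
P_jg(z)&=\frac14\sum_{\pm}\Big[g\Big(\frac{-1\pm z_1}2\Big)+g\Big(\frac{1\pm z_2}2\Big)\Big]&&(j\text{ odd}).
\end{align*}
The maximum $g$ of a constant and an affine function is affine on $[-1,0]$ or on $[0,1]$. For odd $j$, the function $P_jg$ then depends on at most one bit, and Assumption \ref{ass} follows as before. We take $\eta_N=\one_{\{\chi(Z_n)=-1\}}$ and $\eta$ deterministic before $N$. By Lemma \ref{lem:hidden}, $\cG^{d-1}_0$ is trivial.

\textbf{Step 2: marginal values.} With $k\ge1$ rights, the value $w(k)$ and the continuation value $c(k)$ at a given date satisfy
\[
w(k)=c(k)\vee(\eta+c(k-1)),\qquad w(0)=c(0)=0,
\]
and $c=0$ at date $N$. If the increments $c(k)-c(k-1)$ are non-negative and non-increasing, the increments of $w$ are obtained by inserting $\eta$ in this ordered list (cf.\ \cite{DLR}). Conditional expectation preserves the order, so this description holds at every date.

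Let $\Delta_k(p)$ be the increments of $c$ at the last date of stage $j=2(d-r)$. The formula for $P_j$ defines them for all $p\in[-1,1]$. We choose $\eta$ backwards so that, for $r=1,\dots,d$,
\begin{equation}\label{eq:inv}
\Delta_k\text{ is constant for }k<r,\qquad\Delta_r(p)=v+b(1-p),\qquad\Delta_{r+1}(p)\le v,
\end{equation}
with $b=2^{4-5r}$ and some $v\in[0,1-2b]$. For $r=1$ this holds with $v=0$.

Assume \eqref{eq:inv}. Taking $p=-1$ shows that $\Delta_k\ge v+2b$ for $k<r$. If $r<d$, give the two dates of stage $j$ the rewards $v+3b/2$ and $v+b/2$. After both insertions, the ranks $r,r+1,r+2$ are occupied by these two numbers and $\Delta_r(p)$, arranged in decreasing order. Put $v'=v+b$. The entry of rank $r+1$ is $v'-b\,\pi(p)$, where $\pi$ is the projection onto $[-\frac12,\frac12]$. We have $P_{j-1}\pi(z)=(z_1-z_2)/8$. So the continuation increments of ranks $r,r+1,r+2$ at stage $j-1$ are, respectively,
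\[
\text{at least }v'+\frac b2,\qquad\text{equal to }v'+\frac b8(z_2-z_1),\qquad\text{at most }v'-\frac b2 .
\]

Give stage $j-1$ the reward $v'$. Its insertion leaves the ranks $k\le r$ unchanged. Each of these entries is a function of $z_1$ plus a function of $z_2$, and so is orthogonal to $\chi$. The entry of rank $r+1$ becomes $v'+\frac b8\one_{\{z=(0,1)\}}$, and that of rank $r+2$ is at most $v'$. Since $P_{j-2}(p,(0,1))=(1-p)/4$, we obtain \eqref{eq:inv} for $r+1$, with $v'$ and $b/32$ in place of $v$ and $b$.

\textbf{Step 3: date $0$.} Here $r=d$. Set $\eta_0=v+b$. Then
\[
V(0)=\sum_{k<d}\Delta_k+v+b+b\,\one_{\{Z_0=-1\}},
\]
and every optimal strategy exercises at date $0$ exactly on $\{Z_0=1\}$. Both depths are thus at least $d$, and Theorem \ref{th:upper} gives equality.
\end{proof}

The filtration in our examples is richer than that of the reward. This is unavoidable, since the depth is zero when the two coincide. For continuous formulas, however, the obstruction persists when the reward generates the filtration.

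\begin{corollary}
Let $N=3d-2$ and let the evaluation be linear. Fix a formula as in Remark \ref{rem:formula}, with continuous functions and with Snell envelopes nested at most $d-1$ times. There is a non-negative finite-state Markov chain $\eta$, in its natural filtration, for which the formula misses the value $V(0)$ of \eqref{eq:swing} by at least $2^{4-5d}/3$ with probability at least $1/2$.
\end{corollary}

\begin{proof}
In the example of Theorem \ref{th:swing}, replace $\eta_t$ by $\eta_t+\varepsilon\iota_j(Z_j)$ for $t\in I_j$, where $\iota_j:E_j\to[0,1]$ is injective. For $0<\varepsilon<1$, the new process is Markov and generates $(\cF_t)$. Both $V(0)$ and the output of the formula are continuous in $\varepsilon$. At $\varepsilon=0$ the output at date $0$ is constant, so its error is at least $2^{4-5d}/2$ for one value of $Z_0$. Take $\varepsilon$ small.
\end{proof}

\section{Approximation with fewer layers}\label{sec:approx}

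The differences in value in Section \ref{sec:sym} are small. We now show that, for general rewards, a shortage of layers can cost almost the whole value.

\begin{theorem}[No approximation]\label{th:approx}
Let $d\ge2$ and $\varepsilon\in(0,1)$, and let the evaluation be linear. Each of the following occurs for some $N$, some finite filtered probability space and some symmetric reward with values in $\{0,1\}$.
\begin{enumerate}
\item[i)] $V(0)=1$, but $\E[\psi(\tau_1,\dots,\tau_d)]\le\varepsilon$ for all $\bG^{\lfloor d/2\rfloor-1}$-stopping times $\tau_1,\dots,\tau_d$.
\item[ii)] $\cG_0^{\lceil d/2\rceil-1}$ is trivial, but $\mathbb P(V(0)=1)=\mathbb P(V(0)\le\varepsilon)=1/2$.
\end{enumerate}
\end{theorem}

Call a stochastic matrix \emph{$\gamma$-separated} if each row gives mass at most $\gamma$ to the support of any other row. We need separated matrices which nevertheless satisfy Assumption \ref{ass}. We obtain them by counting dimensions, with the help of two classical results.
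\begin{itemize}
\item \emph{Sauer's lemma} \cite{Sauer}: a family of subsets of an $M$-element set with VC dimension at most $k$ has at most $(M+1)^k$ members. It applies to the half-spaces $\{v:\langle h,v\rangle>0\}$ of $\R^k$, which have VC dimension $k$.
\item \emph{Tverberg's theorem} \cite{Tv}: any family of at least $(k-1)(D+1)+1$ points of $\R^D$, repetitions allowed, can be partitioned into $k$ subfamilies whose convex hulls have a common point.
\end{itemize}

\begin{lemma}\label{lem:kernels}
Let $\gamma\in(0,1)$. There are finite sets $\cA,\cB$ with $|\cA|\ge1/\gamma$, and $\gamma$-separated stochastic matrices $P$ from $\cA$ to $\cB$ and $Q$ from $\cB$ to $\cA$, such that
\[
P\big(\varphi\circ Q(c'\vee Pf)\big)
\]
is constant on $\cA$ for all $f:\cB\to\R$, $c'\in\R$ and $\varphi:\R\to\R$.
\end{lemma}

\begin{proof}
Let $q$ be a sufficiently large prime, and put $L=q^3$ and $\mathcal X=(\mathbb Z/q\mathbb Z)^2$.

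\textbf{Step 1: the sets and the matrix $Q$.} Let $\cA$ consist of the graphs in $\mathcal X$ of the $q^4$ polynomials of degree at most $3$. Each graph has $q$ points, and two distinct graphs share at most $3$.

Split $\cA$ arbitrarily into $L$ classes of size $q$. A \emph{transversal} is a subset of $\cA$ with one element in each class. There are $q^L$ transversals, and at most $2^Lq^{(1-\gamma)L}$ of them share more than $\gamma L$ elements with a given one. Greedy selection, as in the Gilbert--Varshamov bound, gives a family $\cB$ of transversals with pairwise intersections of size at most $\gamma L$ and
\[
|\cB|\ge(q^\gamma/2)^L\ge2^{q^3}.
\]
For $w\in\cB$, let $Q(w,\cdot)$ be uniform on $w$. Then $Q$ is $\gamma$-separated.

\textbf{Step 2: the matrix $P$.} For $h\in\R^{\mathcal X}$, let
\[
J(h)=\Big\{s\in\cA:\sum_{x\in s}h(x)>0\Big\}.
\]
By Sauer's lemma there are at most $(q^4+1)^{q^2}$ such sets. For each of them, say $J$, define
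\[
T_J(w)=\sum_{s\in w\cap J}\one_s\ \in\{0,\dots,L\}^{\mathcal X},\qquad w\in\cB .
\]
Associate with $w$ the vector of all the indicators $\one_{\{T_J(w)=v\}}$, indexed by the pairs $(J,v)$. Its dimension $D$ satisfies
\[
D\le(q^4+1)^{q^2}(q^3+1)^{q^2}\le q^{8q^2}.
\]
For large $q$ we have $2^{q^3}\ge q^2(D+1)$, so Tverberg's theorem applies to these vectors with $k=q^2$. It gives probability measures $\mu_x$ on $\cB$, $x\in\mathcal X$, with pairwise disjoint supports and the same mean vector. In other words,
\begin{equation}\label{eq:samelaw}
\text{for each }J,\text{ the law of }T_J\text{ under }\mu_x\text{ does not depend on }x.
\end{equation}
Set $P(s,\cdot)=q^{-1}\sum_{x\in s}\mu_x$. For $s'\ne s$, this row gives mass $|s\cap s'|/q\le3/q\le\gamma$ to the support of $P(s',\cdot)$.

\textbf{Step 3: conclusion.} Given $f$ and $c'$, put $h(x)=\int f\,d\mu_x-c'$. Then
\[
c'\vee Pf(s)=c'+\frac1q\Big(\sum_{x\in s}h(x)\Big)^+,\qquad
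Q(c'\vee Pf)(w)=c'+\frac{\langle h,T_{J(h)}(w)\rangle}{qL}.
\]
By \eqref{eq:samelaw}, the last function has the same law under every $\mu_x$, and hence under every $P(s,\cdot)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:approx}]
Apply Lemma \ref{lem:kernels} with $\gamma=\varepsilon/d$. Consider the chain without killing which has $E_j=\cA$, $P_j=P$ for even $j$, and $E_j=\cB$, $P_j=Q$ for odd $j$. It satisfies Assumption \ref{ass}. For $j<n$, stage $j$ has $|E_j|$ dates, labelled by the elements of $E_j$. Stage $n$ consists of the date $N$.

\textbf{i)} Take $m=\lfloor d/2\rfloor$, so that $n=2m-1<d$. The reward is $1$ if both conditions below hold, and $0$ otherwise.
\begin{itemize}
\item Exactly one right is exercised in each stage $j<n$.
\item The labels $y_0,\dots,y_{n-1}$ of these dates, together with $y_n=Z_n$, satisfy $P_j(y_j,y_{j+1})>0$ for all $j<n$.
\end{itemize}
The first condition forces at least one right to be exercised at $N$. The reward therefore has the required measurability, and $\bG^0\subset\bK^0$. Exercising at the date labelled $Z_j$ in each stage $j<n$ gives $V(0)=1$.

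Consider any strategy. For $j<n$, let $Y_j$ be the label of its first exercise date in stage $j$, or a fixed label if there is none. This is a function of $Z_0,\dots,Z_j$. Put $Y_n=Z_n$. If the reward is $1$ and $Y_0\ne Z_0$, there is $j<n$ with $Y_j\ne Z_j$ and $Y_{j+1}=Z_{j+1}$. So one of the events
\[
\{Y_j\ne Z_j,\ P_j(Y_j,Z_{j+1})>0\},\qquad j<n,
\]
occurs. By separation, the $j$-th event has conditional probability at most $\gamma$ given $Z_0,\dots,Z_j$. Hence
\begin{equation}\label{eq:sound}
\E[\psi(\tau_1,\dots,\tau_d)|\cF_0]\le n\gamma\quad\text{on }\{Y_0\ne Z_0\}.
\end{equation}
If the $\tau_i$ are $\bG^{m-1}$-stopping times, then $Y_0$ is deterministic by Lemma \ref{lem:hidden}. In that case $\mathbb P(Y_0=Z_0)=1/|\cA|\le\gamma$, and the expected reward is at most $(n+1)\gamma\le\varepsilon$.

\textbf{ii)} Take $m=\lceil d/2\rceil$, so that $n\le d$. Restrict $E_0$ to two elements $s,s'$; Assumption \ref{ass} still holds. Modify the reward by requiring no exercise in stage $0$ and fixing $y_0=s$. A non-zero reward still requires an exercise at $N$, so Lemma \ref{lem:hidden} applies. On $\{Z_0=s\}$ the value is $1$. On $\{Z_0=s'\}$ it is at most $n\gamma\le\varepsilon$, by the argument for \eqref{eq:sound} with $Y_0=s$.
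\end{proof}

\begin{remark}
Since $d$ layers give an optimal strategy, Theorem \ref{th:approx} is sharp up to a factor of about two in the number of layers. We do not know whether this factor can be removed for the linear expectation.
\end{remark}

\section{A non-linear operator of maximal depth}\label{sec:worst}

The gain of two dates per layer in \eqref{eq:two} does not extend to all non-linear evaluations. The following example is in the spirit of the hierarchies of observational equivalences in \cite{HM}.

\begin{theorem}[Worst-case evaluation]\label{th:worst}
Let $d,N\ge1$, $m=\min(d,N)$ and $\varepsilon\in(0,1)$. There are a finite filtered probability space and a symmetric reward with values in $\{0,\varepsilon,1\}$ such that $\Dv=\Dopt=m$ for the worst-case evaluation. Moreover, $\cG_0^{m-1}$ is trivial, while $V(0)$ takes both values $\varepsilon$ and $1$ with positive probability.
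\end{theorem}

\begin{proof}
Let $Z_0,\dots,Z_m$ be a simple symmetric random walk on $\mathbb Z/3\mathbb Z$ with $Z_0$ uniform. Put $Z_t=Z_m$ for $t>m$, and take the natural filtration of $Z$. Given exercise dates $t_1,\dots,t_d$, define $y_0=0$ and, for $1\le t\le m-1$,
\[
y_t=\begin{cases}y_{t-1}+1&\text{if }t\in\{t_1,\dots,t_d\},\\ y_{t-1}-1&\text{otherwise},\end{cases}
\]
modulo $3$. The reward is $\varepsilon$ if all the $t_i$ are $0$. It is $1$ if $\min_it_i\ge1$, $\max_it_i=m$ and $Z_m\ne y_{m-1}$. It is $0$ in all other cases.

\textbf{Step 1: the value.} On $\{Z_0=0\}$, the agent can keep $y_t=Z_t$ up to date $m-1$ with at most $m-1<d$ rights, and exercise the others at $m$. This yields $1$.

On $\{Z_0\ne0\}$, consider any strategy and the scenario in which $Z_{t+1}=y_t$ for all $t<m$. It has positive conditional probability. Indeed, $y_t$ is known at date $t$, the move to $y_t$ is possible whenever $y_t\ne Z_t$, and then $y_{t+1}\ne y_t=Z_{t+1}$. In this scenario the reward is $0$, unless all the rights are exercised at date $0$. Thus $V(0)=\varepsilon$ on $\{Z_0\ne0\}$. Every optimal strategy exercises all its rights at date $0$ exactly on this event.

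\textbf{Step 2: the depth.} Here we put $\cK^r_t=\sigma(Z_s:m-r\le s\le t)$, so that $\bG^0\subset\bK^0$. Let $a=m-r\ge2$, and let $\xi$ be $\bK^r$-adapted. Then $\xi$ is deterministic before $a$. By the Markov property, $U^\xi_t$ is $\cK^r_t$-measurable for $t\ge a$; write $U^\xi_a=f(Z_a)$. Every state can be reached from every state in two steps, so
\[
U^\xi_{a-1}=\xi_{a-1}\vee\min_{z\ne Z_{a-1}}f(z),\qquad
U^\xi_{a-2}=\xi_{a-2}\vee\xi_{a-1}\vee\min_zf(z).
\]
Hence $U^\xi$ is deterministic up to date $a-2$, and $(\bK^r)^+\subset\bK^{r+1}$. It follows that $\cG_0^{m-1}\subset\cK_0^{m-1}$ is trivial. By Step 1 both depths are at least $m$, and Theorem \ref{th:upper} gives equality.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:dp}]
Let $h$ be a record at date $t$ with an unused right. A \emph{completion of $h$ from $t$} is a $d$-tuple $\tau$ obtained by replacing its infinite entries by elements of $\Theta_t$. We show by backward induction that every completion satisfies
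\[
\rho_{t,\max\tau}[\psi(\tau)]\le W_t(h),
\]
with equality for the stated rule. This is clear for $t=N$.

Let $t<N$. Let $A_J\in\cF_t$ be the event that, among the unused rights, exactly those in $J$ are exercised at $t$. If $h^{J,t}$ has no unused right, the evaluation on $A_J$ is $\psi(h^{J,t})=C_t(h^{J,t})$. Otherwise $\tau$ agrees on $A_J$ with a completion $\tau'$ of $h^{J,t}$ from $t+1$; it is enough to set the remaining entries equal to $N$ outside $A_J$. By locality, monotonicity and the induction hypothesis,
\[
\rho_{t,\max\tau}[\psi(\tau)]=\rho_t\big[\rho_{t+1,\max\tau'}[\psi(\tau')]\big]\le\rho_t[W_{t+1}(h^{J,t})]=C_t(h^{J,t})\quad\text{on }A_J.
\]
The events $A_J$ partition $\Omega$, which gives the inequality. For the stated rule, $J$ is a maximiser on $A_J$, and $\tau'$ can be taken to be the same rule started from $h^{J,t}$ at date $t+1$. Equality follows.
\end{proof}

\begin{thebibliography}{99}

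\bibitem{BBP} D. Bartl, M. Beiglb\"ock and G. Pammer. The Wasserstein space of stochastic processes. arXiv:2104.14245.

\bibitem{CT} R. Carmona and N. Touzi. Optimal multiple stopping and valuation of swing options. \emph{Math. Finance} 18 (2008), 239--268.

\bibitem{CG} Y. Chen and D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

\bibitem{DLR} C. Derman, G. J. Lieberman and S. M. Ross. A sequential stochastic assignment problem. \emph{Management Sci.} 18 (1972), 349--355.

\bibitem{GH} M. Grasselli and V. Henderson. Risk aversion and block exercise of executive stock options. \emph{J. Econom. Dynam. Control} 33 (2009), 109--127.

\bibitem{GQY1} M. Grigorova, M.-C. Quenez and P. Yuan. Optimal stopping: Bermudan strategies meet non-linear evaluations. \emph{Electron. J. Probab.} 29 (2024), 1--29.

\bibitem{GQY} M. Grigorova, M.-C. Quenez and P. Yuan. The non-linear multiple stopping problem: between the discrete and the continuous time. arXiv:2504.13503.

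\bibitem{HM} M. Hennessy and R. Milner. Algebraic laws for nondeterminism and concurrency. \emph{J. ACM} 32 (1985), 137--161.

\bibitem{HK} D. N. Hoover and H. J. Keisler. Adapted probability distributions. \emph{Trans. Amer. Math. Soc.} 286 (1984), 159--201.

\bibitem{KQR} M. Kobylanski, M.-C. Quenez and E. Rouy-Mironescu. Optimal multiple stopping time problem. \emph{Ann. Appl. Probab.} 21 (2011), 1365--1399.

\bibitem{KM} G. Koshevoy and K. Mosler. Lift zonoids, random convex hulls and the variability of random vectors. \emph{Bernoulli} 4 (1998), 377--399.

\bibitem{LSSS} R. J. A. Laeven, J. G. M. Schoenmakers, N. F. F. Schweizer and M. Stadje. Robust multiple stopping -- a pathwise duality approach. arXiv:2006.01802.

\bibitem{LS} T. Leung and R. Sircar. Exponential hedging with optimal stopping and application to employee stock option valuation. \emph{SIAM J. Control Optim.} 48 (2009), 1422--1451.

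\bibitem{Sauer} N. Sauer. On the density of families of sets. \emph{J. Combin. Theory Ser. A} 13 (1972), 145--147.

\bibitem{Tv} H. Tverberg. A generalization of Radon's theorem. \emph{J. London Math. Soc.} 41 (1966), 123--128.

\end{thebibliography}
\end{document}
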